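# Adaptive design of the Wilcoxon-Mann-Whitney-test: equal group sizes are inadmissible in the large deviation sense

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wilcoxon-Mann-Whitney-test is usually run with equal group sizes, because the optimal allocation depends on unknown distributions and a wrong guess costs power. We ask whether the accruing data allow a departure from equal sizes that carries no such risk. Designs are compared by the exponential rate at which the type II error of the one-sided test vanishes as the total sample size grows, for fixed continuous distributions with $1/2<\Pr(X\ge Y)<1$. We construct one sequential design, based on ranks and admitting an exact test, whose rate is never below that of the balanced design. Its rate is strictly larger for all proportional hazards alternatives and all shifts of an exponential distribution. For normal distributions with equal variances and a sufficiently large shift, it beats every fixed design. In contrast, for shifts of a symmetric distribution with $\Pr(X\ge Y)\le 0.65$, no adaptive design improves on the rate of the balanced design. We give no numerical lower bound on the size of the gain.

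## 1 Introduction

An experimenter who compares two groups has to divide a budget of $N$ subjects into samples of sizes $m$ and $n$. For the Wilcoxon-Mann-Whitney-test, Bürkner, Doebler and Holling (2017) showed with a normal approximation that $m=n$ is optimal under shifts of a symmetric distribution. In their other examples the optimum moved away from $m=n$, in a way that depends on distributions rarely known in advance. They recommended equal groups because the loss was small. Happ, Bathke and Brunner (2019) located the optimal allocation for general distributions within the same approximation. Both papers fix $m$ and $n$ before any response is seen.

When subjects enter one after another, the early responses carry information on which group should be the larger one. Rank-based adaptive rules have been proposed to give more patients the better treatment (Rosenberger, 1993). Our question concerns power: can an adaptive rule be better than equal groups against some alternatives and worse against none?

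For the comparison of two means, the known answers are negative. In terms of error exponents, no adaptive rule beats the best fixed allocation for two normal samples with known variances (Kaufmann, Cappé and Garivier, 2016). For two Bernoulli samples the balanced design is generally not the best fixed one (Azriel, Mandel and Rinott, 2012), but no adaptive rule matches the best fixed one everywhere (Degenne, 2023). Moreover, a rule that is never worse than the balanced design is never better either (Wang, Ariu and Proutiere, 2024). Designs that dominate equal allocation are known for three or more normal groups, where a poor group can be dropped (Imbens, Qin and Wager, 2025). We use the notion of admissibility of these last two papers and show that, for the Wilcoxon-Mann-Whitney-test, two groups suffice.

Let $X$ and $Y$ be independent with continuous distributions $F$ and $G$, and put $\theta(F,G):=\Pr(X\ge Y)$. We test
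$$\mathcal H_0: F=G\qquad\text{against}\qquad \mathcal H_1:\theta(F,G)>1/2$$
at a fixed level $\alpha\in(0,1/2)$, leaving aside the trivial case $\theta(F,G)=1$.

A *fixed design* specifies $m$ and $n=N-m$ in advance. The *balanced design* has $m=\lceil N/2\rceil$. An *adaptive design* assigns each subject according to a possibly randomized function of the earlier assignments and responses. We consider sequences of designs indexed by $N$, and for adaptive designs we require a non-random lower bound on $\min(m,n)$ that tends to infinity. A *rank design* is an adaptive design that uses the responses only through their ranks.

With $\beta_N$ denoting the type II error probability, the *exponent* of a design is
$$\gamma(F,G):=\liminf_{N\to\infty}-N^{-1}\log\beta_N ,$$
a criterion going back to Hodges and Lehmann (1956). A design with a larger exponent than the balanced design saves a non-vanishing fraction of the subjects as the required power tends to one. A design is *inadmissible* if another one has at least the same exponent for all continuous $F,G$ with $1/2<\theta(F,G)<1$, and a larger one for some of them.

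## 2 Wilcoxon-Mann-Whitney-test

Take independent samples $X_1,X_2,\dots$ from $F$ and $Y_1,Y_2,\dots$ from $G$, and let the $k$-th subject of a group receive the $k$-th member of the corresponding sequence. With $\chi(x,y):=1\{x\ge y\}$, the test $T_U$ is based on
$$\hat\theta:=\frac{U_{mn}}{mn}=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\chi(X_i,Y_j)=\theta(\hat F,\hat G),$$
where $\hat F,\hat G$ are the empirical distributions. It rejects if $\hat\theta>c_N$ and may randomize if $\hat\theta=c_N$.

We identify distributions with their distribution functions and measure the distance between two pairs by $d:=\|P-P'\|_\infty+\|Q-Q'\|_\infty$. The functional $\theta$ is 1-Lipschitz for $d$, so $\hat\theta$ is consistent under every adaptive design by the Glivenko-Cantelli theorem.

Under $\mathcal H_0$ the successive responses are i.i.d. whatever the assignments. For a rank design, $\hat\theta$ is therefore distribution free, and we use the exact critical value. It satisfies $c_N\to1/2$. For other adaptive designs we allow any critical values with $c_N\to1/2$.

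For a pair $(P,Q)$ of continuous distributions, define the centered placements
$$V(x):=Q(x)-\theta(P,Q),\qquad W(y):=1-P(y)-\theta(P,Q).$$
We regard them as random variables under $P$ and $Q$, and expectations refer to this pair. Both have mean zero. Their cumulant generating functions are denoted by $\Lambda_V$ and $\Lambda_W$. If $V=0$ a.s., then $\chi(X,Y)=1\{Q(Y)\le\theta(P,Q)\}$ a.s., so $V$ and $W$ can both vanish only if $\theta(P,Q)\in\{0,1\}$. Integration by parts gives (cf. Lehmann, 1951)
$$\operatorname{Var}V+\operatorname{Var}W=\frac16+\int(P-Q)^2\,dQ\qquad\text{if }\theta(P,Q)=\frac12. \tag{1}$$
Since $\theta$ is bilinear, any other continuous pair satisfies
$$\theta(P',Q')=\theta(P,Q)+\int V\,dP'+\int W\,dQ'+R,\qquad R:=\iint\chi\,d(P'-P)\,d(Q'-Q). \tag{2}$$
Let $\tau_1$ and $\tau_2$ be the total variation distances of $P'$ from $P$ and of $Q'$ from $Q$. The function $Q'-Q$ has oscillation at most $\tau_2$, so $|R|\le\tau_1\tau_2$.

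Write $K$ for the Kullback-Leibler divergence and abbreviate $A:=K(P,F)$ and $B:=K(Q,G)$. For $t$ and $\theta(F,G)$ in $(0,1)$, set
$$J_t:=\min\{A+B:\theta(P,Q)=t\},\qquad J:=J_{1/2}.$$
Mixing $F$ and $G$ with their conditional distributions on suitable half-lines shows that $J_t<\infty$. Mixing a pair with $(F,G)$ lowers $A+B$. Hence, for $t<\theta(F,G)$, relaxing the constraint to $\theta\le t$ changes neither the minimum nor the minimizers. We call the minimizers for $t=1/2$ the *projections* of $(F,G)$. There may be several, because the set $\{\theta\le 1/2\}$ is not convex.

**Lemma 1.** *Let $0<t<\theta(F,G)<1$ and $t_N\to t$. Let $\eta$ be a function on pairs of distributions with $|\eta|\le1/16$ and Lipschitz constant $L$ for $d$. Put $H:=(1+\eta)A+(1-\eta)B$.*

*(i) Let $\theta(P,Q)=t$ and $A,B<\infty$. Every adaptive design satisfies*
$$\liminf N^{-1}\log\Pr(\hat\theta<t_N)\ge-\max(A,B).$$
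*For fixed designs with $m,n\ge1$ and $m/N\to\omega\in[0,1]$, this holds with $\omega A+(1-\omega)B$ in place of the maximum.*

*(ii) $H$ attains its minimum $H_t$ on $\{\theta\le t\}$. If a design always ends with*
$$|m-n-N\eta(\hat F,\hat G)|\le2, \tag{3}$$
*then $\limsup N^{-1}\log\Pr(\hat\theta\le t_N)\le-H_t/2$.*

*(iii) Let $(P,Q)$ attain $H_t$, with $\theta(P,Q)>0$. Put $\delta:=\eta(P,Q)$ and $\kappa:=L|A-B|$. Then $P$ is equivalent to $F$, $Q$ is equivalent to $G$, and for some $\lambda\ge0$ the functions*
$$(1+\delta)\log\frac{dP}{dF}+\lambda V\qquad\text{and}\qquad(1-\delta)\log\frac{dQ}{dG}+\lambda W$$
*have essential oscillation at most $\kappa$. Consequently,*
$$\Big|A-\Lambda_V\Big(\frac\lambda{1+\delta}\Big)\Big|\le\frac\kappa{1+\delta},\qquad\Big|B-\Lambda_W\Big(\frac\lambda{1-\delta}\Big)\Big|\le\frac\kappa{1-\delta}. \tag{4}$$

The proof is given in Appendix A. Part (i) is the usual change of measure bound (cf. Kaufmann et al., 2016), and part (ii) follows from Sanov's theorem.

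Taking $\eta=0$ recovers the classical fact that, under the balanced design, the tail of $\hat\theta$ beyond $t$ decays at the exact rate $J_t/2$ (cf. Hoadley, 1967). In particular, the balanced design has exponent $J/2$. It also shows that every projection satisfies
$$\frac{dP}{dF}=e^{A-\lambda V},\qquad\frac{dQ}{dG}=e^{B-\lambda W},\qquad A=\Lambda_V(\lambda),\qquad B=\Lambda_W(\lambda) \tag{5}$$
for some $\lambda>0$.

### 2.1 Adaptive design of $T_U$ for symmetric shifts

Suppose that $F$ is symmetric and $G(x)=F(x+a)$, with $1/2<\theta(F,G)<1$. Choose the origin so that $-X$ has distribution $G$. The *mirror image* of a pair is obtained by replacing $(X,Y)$ with $(-Y,-X)$. This preserves $\theta$ and interchanges $A$ and $B$, so it maps projections to projections.

Under a fixed design, the null distribution of $\hat\theta$ is symmetric about $1/2$, and thus $c_N\ge1/2$. Apply Lemma 1 (i) to a projection and to its mirror image, along subsequences on which $m/N$ converges. For one of the two, $\omega A+(1-\omega)B\le J/2$. Writing $\beta_{mn}$ for the type II error probability of a fixed design, we obtain
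$$\lim_{N\to\infty}-N^{-1}\log\min_{m+n=N}\beta_{mn}=J/2. \tag{6}$$
This agrees with the conclusion of Bürkner et al. (2017). For moderate effects, it extends to all adaptive designs.

**Theorem 2.** *Let $F$ be continuous and symmetric, let $G(x)=F(x+a)$, and assume $1/2<\theta(F,G)\le0.65$. Then no adaptive design has a larger exponent than the balanced design, even if it is chosen with knowledge of $F$ and $G$.*

*Proof.* Let $(P,Q)$ be a projection, with $\lambda$ as in (5). We first show that $\lambda<4$. Since $V$ is nondecreasing and $W$ is nonincreasing, $F$ is stochastically larger than $P$ and $G$ is stochastically smaller than $Q$. Hence
$$\theta(F,G)\ge\max\{\theta(F,Q),\theta(P,G)\}=\tfrac12+\max\{\Lambda_V'(\lambda),\Lambda_W'(\lambda)\}.$$
By (1), one of the two placements, say $V$, has variance at least $1/12$. Put $Z:=V-0.15\ge-0.65$. The function $(e^{4z}-1)/z$ is increasing and exceeds $1.42$ at $z=-0.65$, so
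$$\mathbb E\,Ze^{4Z}\ge\mathbb EZ+1.42\,\mathbb EZ^2\ge-0.15+1.42\left(\tfrac1{12}+0.15^2\right)>0.$$
This means $\Lambda_V'(4)>0.15$. As $\Lambda_V'$ is increasing and $\theta(F,G)\le0.65$, we get $\lambda<4$.

Let $(P',Q')$ be any projection. By (5), (2) and Pinsker's inequality,
$$J=K(P',F)+K(Q',G)=J+K(P',P)+K(Q',Q)+\lambda R\ge J+2\tau_1^2+2\tau_2^2-\lambda\tau_1\tau_2 .$$
Thus $\tau_1=\tau_2=0$, and the projection is unique. It equals its mirror image, so $A=B=J/2$. Lemma 1 (i) completes the proof. ∎

### 2.2 Adaptive design of $T_U$ for the general alternative hypothesis

A type II error typically occurs when the two samples resemble a projection $(P,Q)$. If $A>B$, the first sample is the more misleading one, and enlarging it makes this error less likely. The experimenter does not know $A$ and $B$, since they depend on $F$ and $G$. By (5), however, if $\Lambda_V(\lambda)>\Lambda_W(\lambda)$ for all $\lambda\ne0$, then $A>B$ for *every* $(F,G)$ that has $(P,Q)$ as a projection. This condition can be read from the ranks.

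The difficulty is that $(P,Q)$ may also arise from distributions of which it is not a projection, including arbitrarily distant ones. For some of these, the design enlarges the wrong group. We control this case through the non-linearity of $\theta$. For a continuous pair, define
$$\rho(P,Q):=\sup\big|\mathbb E\,\chi(X,Y)u(X)v(Y)\big|,$$
where $u,v$ range over the measurable functions with
$$|u|\le1,\quad|v|\le1,\qquad\mathbb Eu=\mathbb E\,uV=0,\qquad\mathbb Ev=\mathbb E\,vW=0. \tag{7}$$
The bound on $R$ in (2) gives $\rho\le1/4$. If $\rho>0$, call an imbalance $\delta\in[0,\rho/4]$ *safe* when
$$\Lambda_V\Big(\frac\lambda{1+\delta}\Big)\ge\min\Big\{\Lambda_W\Big(\frac\lambda{1-\delta}\Big),\frac3\rho\Big\}\qquad\text{for all }\lambda\in\mathbb R. \tag{8}$$
Let $b(P,Q)$ be the largest safe imbalance, with $b:=0$ if there is none or if $\rho=0$. The functions $\Lambda_V,\Lambda_W$ are convex and minimal at zero, so if $b>0$, every $\delta\in[0,b]$ is safe. Interchanging $P$ and $Q$ preserves $\rho$ and turns $(V,W)$ into $(-W,-V)$. Hence $b(Q,P)$ is given by (8) with $V$ and $W$ interchanged.

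For arbitrary pairs, including empirical ones, define
$$\bar b(P,Q):=\inf_{P',Q'\text{ continuous}}\Big\{b(P',Q')+\tfrac18\,d\big((P,Q),(P',Q')\big)\Big\},\qquad\eta^*(P,Q):=\bar b(P,Q)-\bar b(Q,P).$$
Then $\eta^*$ has Lipschitz constant $1/4$, and $|\eta^*|\le1/16$ because $0\le b\le1/16$. On continuous pairs, $0\le\bar b\le b$.

**The design $D^*$** (for $N\ge10$). Assign $\lceil2N/5\rceil$ subjects to each group. Assign each further subject to the first group if the current data satisfy $m-n\le N\eta^*(\hat F,\hat G)$, and to the second group otherwise.

Steering the allocation towards an estimated target is a familiar device (e.g., Hu, Zhang and He, 2009). What matters here is the choice of the target. Since $\eta^*$ is invariant under increasing homeomorphisms of the line, $D^*$ is a rank design, and $T_U$ has exact level $\alpha$ under it.

Write $V\succ W$ if $\mathbb E\varphi(V)>\mathbb E\varphi(W)$ for every $\varphi$ with continuous $\varphi''>0$.

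**Lemma 3.**

*(i) The design $D^*$ satisfies (3) with $\eta=\eta^*$.*

*(ii) Let $P$ and $Q$ have densities that are positive on a common interval. Then $V\succ W$ implies $\eta^*(P,Q)>0$, and $W\succ V$ implies $\eta^*(P,Q)<0$.*

The proof is given in Appendix B. We can now state the main result.

**Theorem 4.** *Let $F$ and $G$ be continuous with $0<\theta(F,G)<1$.*

*(i) Under $D^*$, both tails of $\hat\theta$ decay at least at the same exponential rate as under the balanced design. That is,*
$$\limsup N^{-1}\log\Pr(\hat\theta\le t)\le-J_t/2\qquad\text{for }0<t<\theta(F,G),$$
*and the same bound holds for $\Pr(\hat\theta\ge t)$ if $\theta(F,G)<t<1$. If $\theta(F,G)>1/2$, the exponent of $D^*$ is at least $J/2$.*

*(ii) The exponent of $D^*$ is strictly larger than $J/2$ in each of the following cases:*

- *(a) proportional hazards, $1-F=(1-G)^c$ with $0<c<1$;*
- *(b) $G(x)=F(x+a)$ with $a>0$, where $G$ is concentrated on $(0,\infty)$ and has a positive log-convex density there, for example an exponential density;*
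- *(c) $F=\mathcal N(a,\sigma_1^2)$ and $G=\mathcal N(0,\sigma_2^2)$, with $\sigma_1\ne\sigma_2$ fixed and $a>0$ sufficiently small;*
- *(d) $F=\mathcal N(a,\sigma_1^2)$ and $G=\mathcal N(0,\sigma_2^2)$, with any fixed $\sigma_1,\sigma_2$ and $a$ sufficiently large.*

*In particular, the balanced design is inadmissible.*

*(iii) In case (d) with $\sigma_1=\sigma_2$, there is an $\varepsilon>0$ such that the type II error probability of $D^*$ is at most $e^{-\varepsilon N}\min_{m+n=N}\beta_{mn}$ for all large $N$.*

*Proof.* (i) Interchanging the groups turns $\theta$ into $1-\theta$ and preserves (3), so it suffices to treat the lower tail. By Lemmas 1 (ii) and 3 (i), we have to show $H_t\ge J_t$ for $\eta=\eta^*$. Let $(P,Q)$ attain $H_t$ and put $\delta:=\eta^*(P,Q)$. We claim that
$$H_t\le J_t\quad\Longrightarrow\quad\delta(A-B)\ge0. \tag{9}$$
This suffices, because $H_t=A+B+\delta(A-B)$ and $A+B\ge J_t$.

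Suppose that $H_t\le J_t$, $\delta>0$ and $\Delta:=B-A>0$. The case $\delta<0$, $A>B$ is identical with the roles of $(A,V)$ and $(B,W)$ exchanged. Since $A$ and $B$ are finite, the pair is continuous, and $\delta\le b(P,Q)$. Thus $\delta$ is safe and $\rho\ge4\delta>0$. In particular, $\theta(P,Q)>0$.

We first bound $A+B$. Choose $u,v$ as in (7) with $\mathbb E\chi uv=-r$, where $r>0$ is arbitrarily close to $\rho$. Put $P_\pm:=(1\pm u)P$ and $Q_\pm:=(1\pm v)Q$. By (2), both $(P_+,Q_+)$ and $(P_-,Q_-)$ have effect $\theta(P,Q)-r$. Moreover,
$$\tfrac12\{K(P_+,F)+K(P_-,F)\}=A+\tfrac12\{K(P_+,P)+K(P_-,P)\}\le A+\log2,$$
and likewise for $Q_\pm$. One of the two pairs therefore has total divergence at most $A+B+2\log2$.

Mix its components with $F$ and $G$, respectively, giving weight $r/2$ to the latter. This raises $\theta$ by at most $r$, so the new pair has $\theta\le t$. By convexity of $K$, and letting $r\to\rho$,
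$$(1-\rho/4)(A+B)\le H_t\le J_t\le(1-\rho/2)(A+B)+2\log2 .$$
Hence $A+B\le8\log2/\rho<6/\rho$.

Now apply (4), with $\kappa=\Delta/4$. Its first inequality gives
$$\Lambda_V\Big(\frac\lambda{1+\delta}\Big)\le A+\frac\Delta4<\frac{A+B}2<\frac3\rho .$$
So the truncation in (8) is inactive at this $\lambda$. Using (8), the second inequality in (4) and $\delta\le1/16$, we obtain
$$A+\frac\Delta4\ge\Lambda_V\Big(\frac\lambda{1+\delta}\Big)\ge\Lambda_W\Big(\frac\lambda{1-\delta}\Big)\ge B-\frac{4\Delta}{15}.$$
This says $\Delta\le\frac{31}{60}\Delta$, a contradiction. Thus (9) holds.

(ii) If $H_{1/2}=J$, then (9) shows that a minimizer of $H$ is a projection with $\eta^*(P,Q)(A-B)=0$. In case (a), we may take $F$ and $G$ to be exponential, because both designs use only ranks. In all four cases, (5) then shows that $P$ and $Q$ have positive densities on a common interval.

Appendix C proves that every projection satisfies $V\succ W$ or $W\succ V$. In the first case, $A>B$ by (5) and $\eta^*>0$ by Lemma 3 (ii). In the second case, both inequalities are reversed. Hence $H_{1/2}>J$, and Lemma 1 (ii) applies.

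(iii) This follows from (ii) and (6). ∎

Part (i) includes $F=G$. On the exponential scale, the gain in power is therefore not paid for by heavier null tails or by a less concentrated estimate of $\theta$.

Part (iii) has a simple explanation. For a large normal shift, Appendix C shows that the most likely errors are asymmetric: one sample splits into two halves, the other lies between them, and the split sample carries about two thirds of the divergence. A fixed design has to guard against this error and its mirror image at once. An adaptive design sees which of the two is developing.

## 3 Conclusion

For continuous responses, equal group sizes can be improved upon without prior knowledge of the distributions and without any loss in the error exponent. A single rank design achieves this while keeping the test exact. Under symmetric shifts, where the balanced design has the best exponent among fixed designs, the value of adaptation depends on the effect. There is nothing to gain for $\theta\le0.65$, whereas $D^*$ beats every fixed design for large normal shifts.

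These are statements about admissibility, and they do not overturn the practical advice to use equal groups. We have no numerical lower bound on the gain of $D^*$. Since $|\eta^*|\le1/16$, the proof of Lemma 1 (i) shows that the gain is at most $6.25\%$ of the exponent. We also have no efficient algorithm for evaluating $\eta^*$, and the thresholds in cases (c) and (d) are not explicit. Intermediate normal shifts, tied data and finite samples remain open.

## Appendix

### A: Proof of Lemma 1

(i) Replace $(P,Q)$ by $((1-sV)P,(1-sW)Q)$ with a small $s>0$. By (2) this makes $\theta(P,Q)<t$, and it changes $A$ and $B$ by $O(s)$. So we may assume $\theta(P,Q)<t$.

Under $(P,Q)$, the event $E:=\{\hat\theta<t_N\}$ then has probability bounded away from zero for large $N$. For adaptive designs this follows from consistency, and for fixed designs from Markov's inequality. The log-likelihood ratio of the observed data is
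$$\ell=\sum_{i\le m}\log\frac{dP}{dF}(X_i)+\sum_{j\le n}\log\frac{dQ}{dG}(Y_j).$$
By the strong law, $\ell=mA+nB+o(N)$ almost surely under $(P,Q)$, uniformly in $m,n\le N$. Both claims follow from $\Pr_{F,G}(E)\ge\mathbb E_{P,Q}(e^{-\ell}1_E)$.

(ii) The divergences $A$ and $B$ are weakly lower semicontinuous with compact level sets. A pair with $A+B<\infty$ is continuous, and weak convergence to a continuous pair implies convergence in $d$. Hence the minimum is attained.

For a non-random $m$, let $C_{N,m}$ be the set of pairs with $\theta\le t_N$ and $|2m/N-1-\eta|\le2/N$. Let $m_N$ maximize the probability that the empirical distributions of $X_1,\dots,X_m$ and $Y_1,\dots,Y_{N-m}$ form a pair in $C_{N,m}$. By (3), $\Pr(\hat\theta\le t_N)$ is at most $N$ times this maximal probability. Pass to a subsequence that realizes the upper limit and along which $2m_N/N-1\to\delta\in[-1/16,1/16]$.

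Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10) gives the large deviation principle in the weak topology for the empirical distribution of an i.i.d. sample from $F$, with rate function $K(\cdot,F)$. By independence, our empirical pairs satisfy it with speed $N$ and rate function $I:=\{(1+\delta)A+(1-\delta)B\}/2$.

Let $C_k$ be the weak closure of $\bigcup_{N\ge k}C_{N,m_N}$, with $N$ in the subsequence. The upper limit is at most $-\inf_{C_k}I$ for every $k$. Since $I$ has compact level sets, these infima increase to the infimum over $\bigcap_kC_k$. A pair in this intersection with $I<\infty$ is a $d$-limit of pairs in $C_{N,m_N}$ with $N\to\infty$. It therefore has $\theta\le t$ and $\eta=\delta$, so that $I=H/2\ge H_t/2$.

(iii) Since $0<\theta(P,Q)<1$, we have $\operatorname{Var}V+\operatorname{Var}W>0$. Suppose that $Q(E)=0<G(E)$ for some set $E$. Put
$$P_s:=(1-MsV)P,\qquad Q_s:=(1-s)(1-MsW)Q+s\,G(\cdot\mid E).$$
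For a large constant $M$ and small $s>0$, we have $\theta(P_s,Q_s)\le\theta(P,Q)$. But $H$ changes by $(1-\delta)s\log s+O(s)<0$, which contradicts minimality. Hence $Q$ is equivalent to $G$, and in the same way $P$ is equivalent to $F$.

Let $u,v$ be bounded with mean zero. The pair $((1+su)P,(1+sv)Q)$ is within distance $s(\mathbb E|u|+\mathbb E|v|)/2$ of $(P,Q)$. Passing to it increases $H$ by at most $s\Psi(u,v)+O(s^2)$, where
$$\Psi(u,v):=(1+\delta)\,\mathbb E\Big(u\log\frac{dP}{dF}\Big)+(1-\delta)\,\mathbb E\Big(v\log\frac{dQ}{dG}\Big)+\frac\kappa2\big(\mathbb E|u|+\mathbb E|v|\big).$$
By (2) and minimality, $\Psi\ge0$ whenever $\mathbb EuV+\mathbb EvW<0$. Adding a small multiple of $(-V,-W)$ extends this to $\mathbb EuV+\mathbb EvW\le0$.

The function $\Psi$ is finite and convex, and $(-V,-W)$ satisfies the linear constraint strictly. The Lagrange multiplier theorem for convex problems thus gives a $\lambda\ge0$ with
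$$\Psi(u,v)+\lambda(\mathbb EuV+\mathbb EvW)\ge0$$
for all bounded $u,v$ with mean zero.

Take $v=0$ and $u=1_{E_1}/P(E_1)-1_{E_2}/P(E_2)$. It follows that the averages of $(1+\delta)\log(dP/dF)+\lambda V$ over any two sets of positive probability differ by at most $\kappa$. This is the first oscillation bound, and the second is obtained in the same way. The function just considered has mean $(1+\delta)A$, so
$$\Big|\log\frac{dF}{dP}-\frac{\lambda V}{1+\delta}+A\Big|\le\frac\kappa{1+\delta}.$$
Together with $\mathbb E(dF/dP)=1$, this gives the first half of (4). The second half is analogous. ∎

### B: Proof of Lemma 3

(i) After the initial phase, a new observation moves $(\hat F,\hat G)$ by at most $5/(2N)$, and hence moves $N\eta^*$ by at most $5/8$. It moves $m-n$ by one unit towards the target. Thus each step takes $z:=|m-n-N\eta^*|$ to at most $\max(z-3/8,\,13/8)$. Initially $z\le N/16$, and at least $N/5-2$ steps remain. So $z\le2$ at the end.

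(ii) By symmetry, assume $V\succ W$. Then $\operatorname{Var}V>\operatorname{Var}W>0$, and $\Lambda_V(\lambda)>\Lambda_W(\lambda)$ for $\lambda\ne0$. Letting $\lambda\to0$ in (8) for the pair $(Q,P)$ shows that $b(Q,P)=0$. Hence $\bar b(Q,P)=0$, and it remains to prove $\bar b(P,Q)>0$.

We first show that $\rho>0$. Choose disjoint intervals $I_1'<I_1<\dots<I_5'<I_5$ within the common interval. The matrix with entries $\mathbb E\,\chi\,1_{I_i}(X)1_{I_j'}(Y)$ is triangular and nonsingular. Among linear combinations of these indicators, the equations in (7) leave subspaces of dimension at least three for $u$ and for $v$. A nonsingular bilinear form on $\mathbb R^5$ cannot vanish on the product of two such subspaces.

Suppose that $\bar b(P,Q)=0$. Then there are continuous pairs $(P_k,Q_k)\to(P,Q)$ in $d$ with $b(P_k,Q_k)\to0$. Realize all pairs as quantile transforms of the same two independent uniform variables. Then $\chi_k$, $V_k$ and $W_k$ converge boundedly and almost surely to $\chi$, $V$ and $W$.

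Let $u,v$ satisfy (7), and regard them as functions of the uniform variables. Put
$$u_k:=\frac{u-a_kV_k}{1+|a_k|},\qquad a_k:=\frac{\mathbb EuV_k}{\mathbb EV_k^2}\to0,$$
and define $v_k$ analogously. These functions satisfy (7) for $(P_k,Q_k)$, so $\liminf\rho_k\ge\rho>0$.

For large $k$, the number $\delta_k:=b(P_k,Q_k)+1/k$ therefore lies below $\rho_k/4$ and is not safe. So there is a $\lambda_k\ne0$ with
$$\Lambda_{V_k}\Big(\frac{\lambda_k}{1+\delta_k}\Big)<\min\Big\{\Lambda_{W_k}\Big(\frac{\lambda_k}{1-\delta_k}\Big),\frac3{\rho_k}\Big\}.$$
By convexity, $\Lambda_{V_k}(\lambda)\ge|\lambda|\min\{\Lambda_{V_k}(1),\Lambda_{V_k}(-1)\}$ for $|\lambda|\ge1$. Hence the $\lambda_k$ are bounded, and we may assume $\lambda_k\to\lambda$. If $\lambda\ne0$, we obtain $\Lambda_V(\lambda)\le\Lambda_W(\lambda)$. If $\lambda=0$, division by $\lambda_k^2$ gives $\operatorname{Var}V\le\operatorname{Var}W$. Both contradict $V\succ W$. ∎

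### C: The projections in Theorem 4 (ii)

We show that in cases (a) to (d), every projection satisfies $V\succ W$ or $W\succ V$. Denote the densities of $F,G,P,Q$ by $f,g,p,q$. By (5),
$$\log\frac pq=\log\frac fg-\lambda(P+Q)+\text{const},\qquad(p+q)'=p\,\frac{f'}f+q\,\frac{g'}g, \tag{10}$$
where the second identity holds wherever $f$ and $g$ are smooth and positive.

For (a) to (c) we use a version of the cut criterion of Karlin and Novikoff (1963): *if $\theta(P,Q)=1/2$, $P\ne Q$ and $\{p<q\}$ is an interval, then $V\succ W$.* Indeed, $P-Q$ is then nonnegative to the left of some $x_0$ and nonpositive to its right. Also $\int(P-Q)\,dQ=\int(P-Q)\,dP=0$. With $\bar\varphi:=\int_{-1/2}^{1/2}\varphi$, integration by parts gives
$$\mathbb E\varphi(V)-\bar\varphi=-\int(P-Q)\{\varphi'(V)-\varphi'(V(x_0))\}\,dQ>0,$$
$$\mathbb E\varphi(W)-\bar\varphi=-\int(P-Q)\{\varphi'(W)-\varphi'(W(x_0))\}\,dP\le0.$$
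The first inequality is strict because $\int(P-Q)^2dQ=\frac12\int(P-Q)^2d(P+Q)>0$. By symmetry, $W\succ V$ if $\{p>q\}$ is an interval instead.

**Case (a).** Take $f(x)=ce^{-cx}$ and $g(x)=e^{-x}$ on $(0,\infty)$. By (10), $(\log(p/q))''=\lambda(cp+q)>0$. So $P\ne Q$, and $\{p<q\}$ is an interval.

**Case (b).** On $(0,a)$ we have $p=0<q$. On $(a,\infty)$, the ratio $g(x-a)/g(x)$ is nonincreasing by log-convexity, so $p/q$ is decreasing by (10). Hence $\{p>q\}$ is an interval.

**Case (c).** The pair $(\mathcal N(0,\sigma_1^2),G)$ shows that $\Lambda_V(\lambda)+\Lambda_W(\lambda)=J\le a^2/(2\sigma_1^2)$. By (1), it follows that $\lambda\to0$ as $a\to0$, uniformly over projections. Since $p\le e^\lambda f$ and $q\le e^\lambda g$, (10) gives
$$(\log(p/q))''=\sigma_2^{-2}-\sigma_1^{-2}+O(\lambda)$$
uniformly on the line. For small $a$, the function $\log(p/q)$ is thus strictly convex or strictly concave, and the criterion applies.

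**Case (d).** Replacing $(X,Y)$ by $(a-Y,a-X)$ interchanges $\sigma_1$ with $\sigma_2$ and $V$ with $W$, so we may assume $\sigma_1\ge\sigma_2$. Put $c:=(2\sigma_1^2+\sigma_2^2)^{-1}$ and $\tau:=c\sigma_2^2$.

*Step 1: an extremal inequality.* We claim that independent variables $\xi,\zeta$ with $\Pr(\xi+\zeta\ge1)\ge1/2$ satisfy
$$S:=\frac{\mathbb E\xi^2}{\sigma_1^2}+\frac{\mathbb E\zeta^2}{\sigma_2^2}\ge c. \tag{11}$$
Equality requires that $\zeta=\tau$ a.s. and that $\xi$ takes the values $0$ and $1-\tau$ with probability $1/2$ each. If $\sigma_1=\sigma_2$, the roles of $\xi$ and $\zeta$ may also be reversed.

Truncating both variables to $[0,1]$ preserves the constraint, and it strictly lowers $S$ if it changes either law. So assume that they take values in $[0,1]$. Consider first variables with at most two values each. Among these, a minimizer exists by compactness.

Suppose that at a minimizer both variables take two values, and that $\xi+\zeta<1$ exactly when both take their lower value. Let $\pi_1,\pi_2\in(0,1)$ be the probabilities of the lower values. The constraint reads $\pi_1\pi_2\le1/2$, and $S$ is affine and strictly decreasing in $\pi_1$ and $\pi_2$. On $\pi_1\pi_2=1/2$ it is strictly concave in $\pi_1$. It can thus be minimal only if $\pi_1=1$ or $\pi_2=1$, a contradiction.

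In every other configuration, $\{\xi+\zeta\ge1\}$ is almost surely of the form $\{\xi\ge x,\zeta\ge y\}$ with $x,y\ge0$ and $x+y\ge1$. Put $u:=\Pr(\xi\ge x)$ and $v:=\Pr(\zeta\ge y)$, so that $uv\ge1/2$. By the Cauchy-Schwarz inequality,
$$S\ge\frac{ux^2}{\sigma_1^2}+\frac{vy^2}{\sigma_2^2}\ge\Big(\frac{\sigma_1^2}u+\frac{\sigma_2^2}v\Big)^{-1}\ge\Big(\frac{\sigma_1^2}u+2u\sigma_2^2\Big)^{-1}\ge c.$$
The last step holds because the bracket is strictly convex in $u\in[1/2,1]$. Tracing equality through the chain gives the stated cases.

For general variables we use the reduction to two-point laws (cf. Hoeffding, 1955). The law of $\xi$ is a mixture of laws with at most two atoms that all give the same value of $\Pr(\xi+\zeta\ge1)$. To see this, pair points at which $x\mapsto\Pr(x+\zeta\ge1)$ exceeds its mean with points at which it falls below. For each component, decompose the law of $\zeta$ in the same way. Averaging proves (11). Under equality, almost all pairs of components are extremal. Either member of an extremal pair determines the other, so $(\xi,\zeta)$ is itself one of the stated pairs.

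*Step 2: the limit of the projections.* Take any sequence $a\to\infty$ with projections $(P,Q)$. It suffices to prove the assertion along a subsequence. For small $\varepsilon>0$ and large $a$, the pair
$$\big((\tfrac12+\varepsilon)\,\mathcal N((\tau-\varepsilon)a,\sigma_1^2)+(\tfrac12-\varepsilon)F,\ \ \mathcal N(\tau a,\sigma_2^2)\big)$$
has $\theta<1/2$. Convexity of $K$ and $\varepsilon\to0$ give $\limsup2J/a^2\le c$.

Put $\xi:=1-X/a$ and $\zeta:=Y/a$, with $X\sim P$ and $Y\sim Q$. The inequality $K(P,F)\ge\int\psi\,dP-\log\int e^\psi dF$, applied to $\psi(x)=(1-\varepsilon)(x-a)^2/(2\sigma_1^2)$, yields
$$2A/a^2\ge(1-\varepsilon)\,\mathbb E\xi^2/\sigma_1^2+a^{-2}\log\varepsilon .$$
The analogous bound holds for $B$ and $\zeta$. So along a subsequence, $(\xi,\zeta)$ converges in law to an independent pair with $\Pr(\xi+\zeta\ge1)\ge1/2$ and $S\le c$.

By Step 1, and after the reflection above if $\sigma_1=\sigma_2$, we may assume that the limit is the first extremal pair. The upper and lower bounds then force $2A/a^2\to2c^2\sigma_1^2$ and $2B/a^2\to c^2\sigma_2^2$. In particular, $\lim B/A\le1/2$.

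Asymptotically, half of the mass of $P$ lies above all the mass of $Q$. Since $\mathbb EV=0$ and $|V|\le1/2$, the law of $V$ tends to the uniform law on $\{-1/2,1/2\}$. From $A=\Lambda_V(\lambda)\to\infty$ we get $\lambda\to\infty$ and $A/\lambda\to1/2$. Hence, eventually,
$$A-B\ge\lambda/5. \tag{12}$$

*Step 3: comparison of the placements.* The quantile functions of $V+1/2$ and $W+1/2$ are
$$h(s):=Q(P^{-1}(s)),\qquad k(s):=1-h^{-1}(1-s).$$
Both are increasing homeomorphisms of $[0,1]$. By Step 2, $h\to0$ on $(0,1/2)$, $h\to1$ on $(1/2,1)$, and $k\to1/2$ on $(0,1)$. We may assume $h(0.1)<0.1$ and $h(0.9)>0.9$.

Put $x(s):=(P^{-1}(s)-a)/\sigma_1$ and $y(s):=-Q^{-1}(1-s)/\sigma_2$. With $\Phi$ the standard normal distribution function, (5) gives
$$\Phi(x(s))=\int_0^se^{\lambda(h-1/2)-A},\qquad\Phi(y(s))=\int_0^se^{\lambda(k-1/2)-B}.$$
By (12), the first integrand is smaller than the second wherever $h-k<1/5$. Hence $x(s)<y(s)$ for $0<s\le0.1$. Integrating over $[s',1]$ instead gives $x(s')>y(s')$ whenever $s'<1$ and $k(s')\ge0.9$.

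Let $0<s\le0.1$ and $s':=1-h(s)>s$. Then $k(s')=1-s\ge0.9$, and so
$$x(s')-x(s)>y(s')-y(s)>0.$$
Moreover, $a+\sigma_1x(s)+\sigma_2y(s')=0$. As $\sigma_1\ge\sigma_2$, it follows that $a+\sigma_1x(s')+\sigma_2y(s)>0$, that is,
$$P^{-1}(s')>Q^{-1}(1-s).$$
Applying $P$ gives $h(s)<k(s)$, and applying $Q$ gives $h(s')>k(s')$.

Every $s'<1$ with $k(s')\ge0.9$ arises in this way. For the remaining $s'\in[0.9,1)$ we have $k(s')<0.9<h(s')$. Thus $h<k$ on $(0,0.1]$ and $h>k$ on $[0.9,1)$.

The function $\Gamma(s):=\int_0^s(k-h)$ vanishes at $0$ and $1$, so it is positive on these two intervals. It converges uniformly to $\min(s,1-s)/2$, and is therefore eventually positive on all of $(0,1)$. For $\varphi''>0$ we conclude that
$$\mathbb E\varphi(V)-\mathbb E\varphi(W)>\int_0^1\varphi'(k-\tfrac12)\,(h-k)\,ds=\int_0^1\Gamma\;d\varphi'(k-\tfrac12)\ge0 .$$
Hence $V\succ W$. ∎
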